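# Gaussian equivalence for fully trained neural networks at every sample size

Claude

*Autonomous unpublished manuscript*

**Abstract.** We compare the Bayes-optimal performance of a teacher-student neural network on two input distributions. The first layer has Gaussian weights, the rest of the architecture is arbitrary, and all parameters are learned. If the moment tensors of the two distributions are close in trace norm, then *i)* the mutual informations per sample and *ii)* the optimal learning curves coincide in high dimension. This holds uniformly in the widths and in the number of samples, and so covers feature learning near and beyond interpolation. In particular, data from Lipschitz generative networks, log-concave data and sparse data can be replaced by Gaussian data with the same mean and covariance. For equivalence with white Gaussian inputs our condition is also necessary, up to logarithmic factors in its rate. It says that every polynomial kernel has a flat spectrum. The proof rests on an inequality for products of Gaussian chaoses whose joint law is arbitrary.

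## 1 Introduction

The Bayes-optimal performance of teacher-student networks is now known, or predicted, for many architectures. These include generalized linear models (GLMs) [4], committee machines [5], overparametrized networks [1, 2, 3], and extensive-width networks trained on as many samples as they have weights [6, 7, 8, 9]. The formulas are derived for Gaussian inputs. Their relevance to other data rests on the Gaussian equivalence principle (GEP): a structured random vector, such as the output of a non-linear layer, can be traded for a Gaussian vector with the same first two moments. The available proofs [11, 12, 13, 14] concern learners that see this vector through a bounded number of trained projections.

Camilli, Tieplova and Barbier [1] asked how far the principle reaches when every weight is learned. They applied it to the hidden layer of a shallow network, and reduced the network to a GLM in an overparametrized regime. As they point out, such a reduction has to stop at some sample size, since a network eventually learns more than a linear rule. The principle can also be applied to the vector that enters the first trained layer, and there no limit is evident. Does a network that is learning features become sensitive to the non-Gaussian structure of its inputs?

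We show that for a wide class of data it does not, at any fixed depth, any widths and any sample size. In the white case we identify this class up to logarithms. The criterion involves only the spectra of polynomial kernels, which are objects attached to networks with frozen weights. In this sense, the GEP for kernel spectra implies the GEP for fully trained networks.

The difficulty is that the posterior is unknown in most of these regimes. Each posterior sample, taken alone, is distributed as the prior. The generalization error, however, depends on the joint law of several samples, which carries everything that has been learned. We avoid analysing this law by proving an estimate that holds for *every* coupling of copies of the prior.

**Notations.** For vectors and tensors, $M\cdot M'$ is the sum of the entrywise products and $|M|$ is the Euclidean norm. We write $\hat x=x/|x|$, with $\hat 0$ a fixed unit vector. The operator and Schatten norms are $\|\cdot\|$ and $\|\cdot\|_{S_r}$, so $S_1$ is the trace norm. Given a family $M=(M_{\mathbf j})_{\mathbf j\in[d]^K}$ and $J\subset[K]$, the flattening $M_{[J]}$ is the matrix with rows indexed by $\mathbf j_J$ and columns by $\mathbf j_{J^c}$. If the entries are operators, it is a block matrix. For scalar entries we set $\|M\|_*:=\max_J\|M_{[J]}\|_{S_1}$. This norm is invariant under permutations of the indices, and
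$$\|M\otimes M'\|_*\le\|M\|_*\|M'\|_*,\qquad \|x^{\otimes K}\|_*=|x|^K,\qquad \|M\|_*\le d^{\lfloor K/2\rfloor/2}|M|. \tag{1}$$
Limits are taken as $d\to\infty$. A sequence is *negligible* if it tends to zero faster than every power of $1/\log d$. Constants never depend on $d$, on the widths or on the sample size.

## 2 Setting and main results

### 2.1 Bayes-optimal learning of a general network

The teacher has parameters $\theta^*=(W^*,a^*)$. The first layer $W^*\in\mathbb R^{p\times d}$ has i.i.d. $\mathcal N(0,1)$ entries. The variable $a^*$ collects all other parameters. It is independent of $W^*$ and has an arbitrary law on a standard Borel space. The dataset is $\mathcal D_n=\{(x_\mu,Y_\mu)\}_{\mu\le n}$, with i.i.d. inputs $x_\mu\in\mathbb R^d$ and responses
$$Y_\mu=F(W^*x_\mu;a^*,A_\mu)+\sqrt\Delta\,Z_\mu . \tag{2}$$
Here $F$ is a measurable real function, the i.i.d. variables $A_\mu$ model a random readout, and $Z_\mu\sim\mathcal N(0,1)$. The teacher, the inputs and the noises are independent. Inputs have norm of order one, so our $x_\mu$ is the $X_\mu/\sqrt d$ of [1].

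Write $U(x):=F(W^*x;a^*,A)$. We fix a constant $\Lambda$ and a non-decreasing function $\omega\le1$ with $\omega(t)\to0$ as $t\to0$, and assume the following.

**A1)** For all $x$, $\mathbb E\,U(x)^4\le\Lambda(1+|x|)^\Lambda$. For all $x,x'$ with $|x|=1$,
$$\mathbb E\min\{1,|U(x)-U(x')|\}\le\omega(|x-x'|).$$

**A2)** Either $\Delta>0$ is fixed, or $\Delta=0$ and $F$ takes values in a fixed finite set.

A *network* is any model (2) that satisfies these two hypotheses. For example, take a multilayer perceptron of fixed depth with Lipschitz activations and readout, and Gaussian weights of variance inverse to the fan-in after the first layer. Each layer multiplies the mean squared difference of the pre-activations at $x$ and $x'$ by at most a constant, and fourth moments propagate in the same way. Thus A1 holds with constants that do not depend on the widths. Biases, skip connections, polynomial activations and logistic labels are also allowed. No parity or smoothness of the activation is needed.

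The student knows the model and learns all of $\theta^*$ through the posterior. When the inputs have law $P$, the optimal generalization error is
$$\mathcal E_n^P:=\mathbb E\big(Y_{\rm new}-\mathbb E[Y_{\rm new}\mid\mathcal D_n,x_{\rm new}]\big)^2 .$$
We write $I^P(V;\mathcal D_n)$ for the mutual information between the data and a measurable function $V$ of the teacher. This function may be $\theta^*$ itself, one layer, or a group of neurons.

### 2.2 A distance between input distributions

We compare two sequences of input laws $P=P_d$ and $Q=Q_d$, and always assume:

**A3)** Under both laws, $|x|\to1$ in $L^r$ for every $r<\infty$.

The moment tensors of $P$ are $M_K^P:=\mathbb E_P\,\hat x^{\otimes K}$. Our main hypothesis is
$$(\log d)^{K/2}\,\|M_K^P-M_K^Q\|_*\longrightarrow0\qquad\text{for every fixed }K\ge1. \tag{3}$$
Neither law needs to be Gaussian, centred or isotropic.

For the white Gaussian law $Q_0:=\mathcal N(0,I_d/d)$, the hypothesis has a spectral form. Consider the operator $\rho_k^P:=\mathbb E_P\,\hat x^{\otimes k}(\hat x^{\otimes k})^\intercal$ on symmetric tensors of order $k$, a space of dimension $D_k=\binom{d+k-1}{k}$. Its eigenvalues $\lambda_{k,i}$ sum to one. The non-zero ones are the non-zero eigenvalues of the kernel $(\hat x\cdot\hat x')^k$ on $L^2(P)$. We measure their distance from a flat spectrum by
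$$\beta_k(P):=\sum_{i\le D_k}\Big|\lambda_{k,i}-\frac1{D_k}\Big|.$$

### 2.3 Results

**Theorem 1 (Mutual information equivalence).** *Under A1–A3 and (3),*
$$\sup_{\rm networks}\ \sup_{n\ge1}\ \sup_V\ \frac1n\Big|I^P(V;\mathcal D_n)-I^Q(V;\mathcal D_n)\Big|\longrightarrow0 .$$

Learning curves may jump at phase transitions, so we compare them up to a small relative change of the sample size.

**Theorem 2 (Generalization error equivalence).** *Assume A1–A3 and (3), and let $\varepsilon\in(0,1]$. For $d$ large enough, every network and every $n\ge1$ satisfy*
$$\mathcal E^P_{\lfloor(1+\varepsilon)n\rfloor}\le\mathcal E^Q_n+\varepsilon,\qquad \mathcal E^Q_{\lfloor(1+\varepsilon)n\rfloor}\le\mathcal E^P_n+\varepsilon .$$
*Moreover, the error of the Bayes predictor trained on one law changes by at most $\varepsilon$ when it is tested on the other. For labels in $\{0,1\}$, both statements also hold for the optimal misclassification probability.*

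Hence, if $\mathcal E^Q_{\lfloor\alpha n_d\rfloor}\to e(\alpha)$ along any scale $n_d\to\infty$, then $\mathcal E^P_{\lfloor\alpha n_d\rfloor}\to e(\alpha)$ at every continuity point of $e$. In particular, the jumps of the two curves occur at the same places.

**Corollary 3 (Gaussian equivalence for structured inputs).** *Let $P$ have mean $\bar x$ and covariance $\Sigma$, with $\mathbb E_P|x|^2=1$. Then A3 and (3) hold with $Q=\mathcal N(\bar x,\Sigma)$ in each of the following cases.*

*(a) For some fixed $c>0$, $\mathrm{Var}_P\,f\le d^{-2/3-c}\,\mathbb E_P|\nabla f|^2$ for all smooth $f$.*

*(b) $x=\bar x+\sum_jv_j$ with independent centred vectors $v_j$, and both $\|\Sigma\|$ and $\sum_j\mathbb E|v_j|^r$ are negligible, for each $r\ge3$.*

*If $P$ is a mixture of such laws with uniform bounds, the same holds with $Q$ the corresponding mixture of Gaussians.*

Case (a) contains $x=G(\zeta)/\sqrt d$, where $\zeta$ is a standard Gaussian vector of any dimension and $G$ is any map with Lipschitz constant at most $d^{1/6-c}$. This includes the hidden manifold model [10] and deep generators with bounded weight matrices. By [25], it also contains the log-concave laws with $\|\Sigma\|=O(1/d)$. Case (b) contains the uniform law on the hypercube. It also contains vectors with independent ternary entries of which only about $d^c$ are non-zero.

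The next result shows that the hypothesis is close to necessary.

**Theorem 4 (Characterization by kernel spectra).** *Let $P$ satisfy A3.*

*(i) If $\beta_k(P)$ is negligible for every $k$, then (3) holds with $Q=Q_0$.*

*(ii) Suppose $\beta_k(P)\not\to0$ for some $k$. Then there are $\Delta>0$, sample sizes $n\asymp d^k$, and two-layer networks with the $k$-th Hermite polynomial as activation, such that*
$$\limsup\ \frac1n\big(I^{Q_0}(\theta^*;\mathcal D_n)-I^P(\theta^*;\mathcal D_n)\big)>0 .$$

As an example, let $d=N^2$ and $x=u\otimes v$, with $u,v$ independent uniform unit vectors of $\mathbb R^N$. These inputs are centred, white and of unit norm, so their typical projections are asymptotically Gaussian. But the tensors $x^{\otimes2}$ span only $\binom{N+1}2^2\sim D_2/2$ dimensions. Thus $\beta_2\ge1-o(1)$, and the GEP fails at $n\asymp d^2$. This law has Poincaré constant $O(d^{-1/2})$, so the exponent $2/3$ in Corollary 3 cannot be lowered below $1/2$.

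There is also a sufficient condition that requires no rate and involves a single real random variable.

**Proposition 5 (Overlap test).** *Let $P$ satisfy A3, and let $x,x'$ be independent with law $P$. If all moments of $\sqrt d\,\hat x\cdot\hat x'$ converge to those of $\mathcal N(0,1)$, then the conclusions of Theorems 1 and 2 hold with $Q=Q_0$.*

These results carry over any limiting formula for the mutual information per sample or the learning curve of a network with Gaussian inputs. For instance, the GLM formulas proved in [1, 2] hold for all the centred white inputs of Corollary 3. For Gaussian inner weights and centred readouts, the replica predictions of [8] near interpolation are correct on these inputs if and only if they are correct on Gaussian ones.

Three limitations should be stated. First, Theorem 4 does not decide the case where all $\beta_k$ vanish but some do so slowly. Second, our errors are additive, so they do not resolve the decay rate of a generalization error that already tends to zero. Third, we use both Bayes-optimality and the Gaussian prior on the first layer, and we make no claim about gradient descent.

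### 2.4 Related works

**Fully trained networks with Gaussian inputs.** The reduction to a GLM was conjectured in [3]. It was proved in [1] for shallow networks with $n\ll p$, and in [2] for deep networks in the proportional regime and somewhat beyond. Extensive-width networks with quadratic activation and $n\asymp d^2$ are solved in [6, 7]. Replica predictions for other activations and depths appear in [8, 9], and [8] also considers correlated and real inputs. The fact that posterior samples are marginally typical is used heuristically in [3] to motivate a GEP. It is also our starting point.

**Frozen features and few trained directions.** The GEP for structured inputs was formulated in [10]. It was established for generative models, random features and mixtures in [11, 12, 13, 14], and for Gram matrices of concentrated vectors in [15]. The closest results to ours are [13, 14]. They treat a bounded number of trained directions in the proportional regime, and assume a central limit theorem for the projections on every admissible direction. Unlike ours, they cover empirical risk minimization. To our knowledge, no earlier result covers a diverging number of trained neurons on such data, or is uniform in the sample size.

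**Failures of equivalence.** Non-universality for mixtures is studied in [16, 17]. The work [18] shows that, for targets with low-dimensional structure, random features cannot be replaced by Gaussian features in the quadratic regime. There is no conflict with our results, in which only the input is replaced and the teacher has a random orientation.

**Projections, invariance principles and designs.** The theorems of Sudakov and of Diaconis and Freedman [19] treat one random projection, or several independent ones. Lemma 8 below is an analogue for non-linear functions that are coupled arbitrarily. For inputs with independent coordinates, a related comparison is the invariance principle of [20]. Replacing samples one at a time is Lindeberg's method, used in inference in [21]. Closeness of moment operators in trace norm is a standard notion of approximate design in quantum information [22]. Iterated Khintchine inequalities, and the decomposition of operator families into row and column parts, go back to Haagerup and Pisier [23]. The new step is to apply such a decomposition to dependent chaoses, by confining them to spaces of polynomial dimension.

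## 3 Proof of Theorem 1

### 3.1 The interpolating model

We allow a slightly more general dataset, which will be needed in Section 5. The label of a sample is either its response $Y$ or a *probe*. A probe is a random bit whose success probability is a fixed $1$-Lipschitz function of $Y$.

Take $N$ samples of prescribed types. For $0\le t\le N$, draw the first $t$ inputs from $Q$ and the others from $P$. Let $H_t$ be the entropy of all the labels given all the inputs and $V$. We use differential entropy for responses when $\Delta>0$. All these entropies are finite by A1–A3.

Let $\mathcal S$ consist of $V$ and all samples except the $t$-th. Its joint law with the teacher is the same at times $t-1$ and $t$. The chain rule therefore gives
$$H_t-H_{t-1}=H^Q(\text{label}\mid x,\mathcal S)-H^P(\text{label}\mid x,\mathcal S), \tag{4}$$
where the superscript is the law of the fresh input $x$.

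We will bound (4) for arbitrary *side information* $\mathcal S$. This means any random variable such that $(\theta^*,\mathcal S)$ is independent of the fresh triple $(x,A,Z)$. We denote by $\langle\cdot\rangle$ the average over replicas $\theta^1,\theta^2,\dots$, drawn independently from the law of $\theta^*$ given $\mathcal S$. The only Nishimori identity we need is that each replica has the prior law under $\mathbb E\langle\cdot\rangle$.

### 3.2 Lemmata

A *chaos tensor* of order $k\ge0$ is a random tensor of the form
$$T_{\mathbf j}=\sum_{\mathbf i\in[p]^k}c_{\mathbf i}\,{:}W_{i_1j_1}\cdots W_{i_kj_k}{:}\,,\qquad \mathbf j\in[d]^k .$$
Here $W$ is a standard Gaussian matrix with any number $p$ of rows, and the colons denote the Wick product. The tensor $c$ is symmetric and independent of $W$, with $k!|c|^2\le1$ almost surely. Conditionally on $c$, the Wiener isometry and hypercontractivity [24] give, for deterministic $u$ and $r\ge2$,
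$$\|T\cdot u\|_{L^r}\le(r-1)^{k/2}|u|. \tag{5}$$

**Lemma 6 (Polynomial approximation).** *Let $h:\mathbb R\to[0,1]$ be $1$-Lipschitz, and let $g_\theta(x):=\mathbb E_A\,h(F(Wx;a,A))$. There are functions $T_k$ of $\theta$, which under the prior are chaos tensors of order $k$, such that for all unit vectors $x$ and all $N\ge1$,*
$$\mathbb E\Big(g_\theta(x)-\sum_{k\le N}T_k\cdot x^{\otimes k}\Big)^2\le\omega\big(\sqrt{2/N}\big).$$

The proof is in Appendix A. The main ingredient is the following inequality, which we prove in Section 4.

**Theorem 7 (Coupled chaoses).** *Let $T^1,\dots,T^m$ be chaos tensors of orders $k_1,\dots,k_m$ on a common probability space, with an arbitrary joint law. Let $K=\sum_bk_b$ and $d\ge3$. For every deterministic real tensor $M$ of order $K$,*
$$\big\|M\cdot(T^1\otimes\cdots\otimes T^m)\big\|_{L^2}\le C(m,K)\,(\log d)^{K/2}\,\|M\|_* .$$

### 3.3 Proof of Theorem 1

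We assume A1–A3 and (3) in this subsection. For a function $h$, put $\hat h(x):=\langle\mathbb E_A\,h(F(Wx;a,A))\rangle$.

**Lemma 8 (Posterior predictions).** *Fix $B\ge1$ and a continuous $\chi:[0,B]\to\mathbb R$. Then*
$$\mathbb E\,\mathbb E_P\,\chi(\hat h(x))-\mathbb E\,\mathbb E_Q\,\chi(\hat h(x))\longrightarrow0,$$
*uniformly over networks, side information, and $B$-Lipschitz functions $h:\mathbb R\to[0,B]$.*

*Proof.* By rescaling we take $B=1$, and by the Weierstrass theorem we take $\chi(t)=t^m$. Then $\hat h(x)^m=\langle\prod_{b\le m}g^b(x)\rangle$ with $g^b:=g_{\theta^b}$. From now on, expectations and norms include the average over the replicas.

Each replica has the prior law. By A1, replacing $x$ with $\hat x$ in the product therefore costs at most $m\,\mathbb E\,\omega(||x|-1|)$. This tends to zero under both laws by A3.

Now fix $\varepsilon>0$ and a unit vector $x$. Let $q^b(x)=\sum_{k\le N_b}T^b_k\cdot x^{\otimes k}$ be the approximation of $g^b$ from Lemma 6. By (5), $\|q^b(x)\|_{L^{2m}}\le C(m,N_b)$. Choose $N_1,\dots,N_m$ one after the other so that
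$$\omega\big(\sqrt{2/N_b}\big)^{1/2}\prod_{b'<b}C(m,N_{b'})\le\varepsilon/m .$$
These degrees depend only on $m,\varepsilon,\omega$. Since $0\le g^b\le1$, Hölder's inequality gives
$$\Big\|\prod_bg^b(x)-\prod_bq^b(x)\Big\|_{L^1}\le\sum_b\Big\|\prod_{b'<b}q^{b'}(x)\Big\|_{L^2}\|g^b(x)-q^b(x)\|_{L^2}\le\varepsilon .$$
This bound is uniform in $x$, so it can be integrated against both laws. Finally,
$$(\mathbb E_P-\mathbb E_Q)\prod_bq^b(\hat x)=\sum_{k_1\le N_1,\dots,k_m\le N_m}(M_K^P-M_K^Q)\cdot(T^1_{k_1}\otimes\cdots\otimes T^m_{k_m}), \tag{6}$$
with $K=\sum_bk_b$. The number of terms is fixed, and each tends to zero in $L^1$ by Theorem 7 and (3). ∎

Equation (6) is the only place where (3) is used.

**Lemma 9 (Entropy of one label).** *Let $\tau_d$ be the supremum of the absolute value of the right-hand side of (4), over networks, side information and types of label. Then $\tau_d\to0$.*

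*Proof.* Let $\chi(t)=-t\log t$. For a probe, or for a response with $\Delta=0$, the entropy is a finite sum of terms $\mathbb E\,\chi(\hat h_y(x))$. Here $h_y(u)$ is the probability of the label $y$ given $U(x)=u$. For a probe this function is $1$-Lipschitz. For a response it is an indicator on a fixed finite set, which extends to a Lipschitz function. Lemma 8 applies in both cases.

For a response with $\Delta>0$, the entropy is $\int\mathbb E\,\chi(\hat h_y(x))\,dy$, where $h_y(u)$ is the $\mathcal N(u,\Delta)$ density at $y$. These functions are bounded and Lipschitz uniformly in $y$. So Lemma 8 handles the integral over any bounded interval.

For the tails, A1 and A3 bound the fourth moment of $U(x)$ under both laws, which gives $\mathbb E\,\hat h_y(x)\le C/(1+y^4)$. Since $|\chi(t)|\le C\sqrt t$ on bounded intervals, the integrand is at most $C/(1+y^2)$ in absolute value. ∎

Summing (4) over $t$ gives
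$$|H_N-H_0|\le N\tau_d . \tag{7}$$
The inputs are independent of $V$, so
$$I(V;\mathcal D_n)=H(\text{responses}\mid\text{inputs})-H(\text{responses}\mid\text{inputs},V).$$
Applying (7) to each term gives $|I^P-I^Q|\le2n\tau_d$. This proves Theorem 1. ∎

## 4 The inequality for coupled chaoses

We use two tools. The first is Wittstock's extension theorem [26, Theorem 8.2]. The rectangular form stated here follows from the square one by padding with zeros.

**Proposition 10 (Wittstock).** *Let $\mathcal X$ be a subspace of a space of complex matrices. Let $\Phi$ be a linear map from $\mathcal X$ to the bounded operators between two Hilbert spaces. Suppose that*
$$\Big\|\sum_\alpha A_\alpha\otimes\Phi(B_\alpha)\Big\|\le L\,\Big\|\sum_\alpha A_\alpha\otimes B_\alpha\Big\|$$
*for all finite families of elements $B_\alpha\in\mathcal X$ and of complex matrices $A_\alpha$ of any common size. Then $\Phi$ extends linearly to the whole matrix space, with the same inequality.*

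The second tool concerns a single chaos tensor, and is proved in Appendix B. For a family of matrices $A=(A_{\mathbf j})_{\mathbf j\in[d]^k}$, write $\nu(A):=\max_{J\subset[k]}\|A_{[J]}\|$.

**Lemma 11 (Matrix chaos).** *Let $T$ be a chaos tensor of order $k$, and let $A_{\mathbf j}$ be deterministic complex matrices with $N$ columns. For $r\ge2$,*
$$\Big(\mathbb E\Big\|\sum_{\mathbf j}T_{\mathbf j}A_{\mathbf j}\Big\|^r\Big)^{1/r}\le C(k)\,r^{k/2}(Nd^k)^{1/r}\,\nu(A).$$

*Proof of Theorem 7.* Constants depend only on $m$ and $K$. Put $\eta_0=1$ and $\eta_b=T^1\otimes\cdots\otimes T^b$. By (5) and Hölder's inequality, each entry of $\eta_b$ has a bounded fourth moment. Hence
$$\mathbb E|\eta_b|^4\le Cd^{2K}. \tag{8}$$
Let $\mathcal H_b$ be the space of complex tensors of the same order as $\eta_b$, with the Hilbert norm
$$\|u\|_b^2:=\mathbb E|u\cdot\eta_b|^2+|u|^2 .$$
It suffices to bound $\|M\|_m$. For $\mathbf j\in[d]^{k_b}$, define $R^b_{\mathbf j}:\mathcal H_{b-1}\to\mathcal H_b$ by $u\mapsto u\otimes e_{\mathbf j}$. Then
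$$M=\sum_{\mathbf j_1,\dots,\mathbf j_m}M_{\mathbf j_1\dots\mathbf j_m}\,R^m_{\mathbf j_m}\cdots R^1_{\mathbf j_1}1,\qquad\|1\|_0=\sqrt2 . \tag{9}$$
In the first two steps we fix $b$ and write $k,T,R$ for $k_b,T^b,R^b$.

*Step 1: a bound with matrix coefficients.* We claim that for all $s$ and all $s\times s$ matrices $A_{\mathbf j}$,
$$\Big\|\sum_{\mathbf j}A_{\mathbf j}\otimes R_{\mathbf j}\Big\|\le L_b\,\nu(A),\qquad L_b:=C(\log d)^{k/2}. \tag{10}$$
Assume $\nu(A)=1$. Take $u=(u_1,\dots,u_s)\in\mathbb C^s\otimes\mathcal H_{b-1}$, and consider the random vector $\xi:=(u_\alpha\cdot\eta_{b-1})_{\alpha\le s}$. The squared norm of $u$ is $\mathbb E|\xi|^2+|u|^2$. The squared norm of its image is
$$\mathbb E\Big|\sum_{\mathbf j}T_{\mathbf j}A_{\mathbf j}\xi\Big|^2+\sum_{\mathbf j}|(A_{\mathbf j}\otimes\mathrm{Id})u|^2 . \tag{11}$$
The second term is at most $|u|^2$, because the block column $(A_{\mathbf j})_{\mathbf j}$ is one of the flattenings of $A$.

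For the first term, note that $\xi$ is a linear image of $\eta_{b-1}$. It therefore lies in a deterministic subspace $E\subset\mathbb C^s$ of dimension at most $d^K$, and $|\xi|\le|u||\eta_{b-1}|$. Let $\zeta$ be the norm of $\sum_{\mathbf j}T_{\mathbf j}A_{\mathbf j}$ restricted to $E$. Restriction does not increase $\nu$. So Lemma 11 with $r=4+\log d$ gives $\|\zeta\|_{L^r}\le\ell$, where $\ell:=C(\log d)^{k/2}$. With $\ell':=e^{2K}\ell$ it follows that
$$\mathbb E\,\zeta^4\mathbf 1_{\zeta>\ell'}\le\ell^4(\ell/\ell')^{\log d}=\ell^4d^{-2K}.$$
By the Cauchy–Schwarz inequality and (8), the first term of (11) is at most
$$\mathbb E\,\zeta^2|\xi|^2\le\ell'^2\,\mathbb E|\xi|^2+|u|^2\big(\mathbb E|\eta_{b-1}|^4\big)^{1/2}\ell^2d^{-K}\le C\ell^2\big(\mathbb E|\xi|^2+|u|^2\big).$$
This proves (10). No independence between $T$ and $\xi$ was used.

*Step 2: splitting each factor.* For $\mathbf j\in[d]^k$ and $J\subset[k]$, let $B^J_{\mathbf j}$ be the matrix unit $e_{\mathbf j_J}e_{\mathbf j_{J^c}}^\intercal$. We place it in the block with index $J$ of a block-diagonal matrix with $2^k$ rectangular blocks. Put $B_{\mathbf j}:=\sum_JB^J_{\mathbf j}$. These matrices are linearly independent, and
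$$\Big\|\sum_{\mathbf j}A_{\mathbf j}\otimes B_{\mathbf j}\Big\|=\nu(A).$$
By (10), the map $B_{\mathbf j}\mapsto R_{\mathbf j}$ satisfies the hypothesis of Proposition 10. Let $\Phi$ be an extension, and set $R^{b,J}_{\mathbf j}:=\Phi(B^J_{\mathbf j})$.

The matrix $\sum_{\mathbf j}e_{\mathbf j_{J^c}}e_{\mathbf j_J}^\intercal\otimes B^J_{\mathbf j}$ exchanges two tensor factors within one block, so it has norm one. Applying $\Phi$ to its second factor, we obtain
$$R^b_{\mathbf j}=\sum_{J\subset[k]}R^{b,J}_{\mathbf j},\qquad\big\|(R^{b,J})_{[J^c]}\big\|\le L_b . \tag{12}$$

*Step 3: composing the factors.* Insert (12) in (9). This produces $2^K$ terms, indexed by the choices $J_1,\dots,J_m$, which together form a subset $J\subset[K]$. For one such choice, set
$$S_{\mathbf j_1\dots\mathbf j_m}:=R^{m,J_m}_{\mathbf j_m}\cdots R^{1,J_1}_{\mathbf j_1}.$$
The block matrix $S_{[J^c]}$ is the product of the $m$ block matrices bounded in (12), each tensored with the identity on the remaining indices. Hence $\|S_{[J^c]}\|\le\prod_bL_b$.

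Write the singular value decomposition $M_{[J]}=\sum_\alpha\sigma_\alpha u_\alpha v_\alpha^\intercal$. Then
$$\sum_{\mathbf j}M_{\mathbf j}S_{\mathbf j}=\sum_\alpha\sigma_\alpha\,(v_\alpha^\intercal\otimes\mathrm{Id})\,S_{[J^c]}\,(u_\alpha\otimes\mathrm{Id}).$$
This operator has norm at most $\|M_{[J]}\|_{S_1}\prod_bL_b$. Summing over $J$ gives $\|M\|_m\le C(\log d)^{K/2}\|M\|_*$. ∎

*Proof of Proposition 5.* We first give a cruder bound that has no logarithm. Let $\sigma$ be the sign of $M\cdot\eta_m$, and let $(\tilde T^b)_{b\le m}$ be an independent copy of the whole coupled family. By Hölder's inequality and (5),
$$|\mathbb E\,\sigma\eta_m|^2\le\mathbb E\prod_b|T^b\cdot\tilde T^b|\le\prod_b\|T^b\cdot\tilde T^b\|_{L^{2m}}\le Cd^{K/2}.$$
Hence $\mathbb E|M\cdot\eta_m|=M\cdot\mathbb E\,\sigma\eta_m\le Cd^{K/4}|M|$.

Under $Q_0$ the vector $\hat x$ is uniform on the sphere, so $M^P_K\cdot M_K^{Q_0}=|M_K^{Q_0}|^2$ by rotational invariance. Therefore
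$$d^{K/2}|M_K^P-M_K^{Q_0}|^2=\mathbb E_P(\sqrt d\,\hat x\cdot\hat x')^K-\mathbb E_{Q_0}(\sqrt d\,\hat x\cdot\hat x')^K\longrightarrow0 .$$
Thus (6) again tends to zero in $L^1$, and the proofs of Theorems 1 and 2 apply unchanged. ∎

## 5 Proof of Theorem 2

As in [1, 4], we read the error from a small number of additional samples. Here these are probes, and we do not need the limit of the mutual information to exist. Fix a $1$-Lipschitz function $h:\mathbb R\to[0,1]$. For $\chi$ continuous on $[0,1]$, set
$$\mathcal R_n^P(\chi):=\mathbb E\,\chi\big(\mathbb E[h(Y_{\rm new})\mid\mathcal D_n,x_{\rm new}]\big).$$
If $\chi$ is concave, this is non-increasing in $n$ by Jensen's inequality.

**Lemma 12.** *Let $\chi$ be continuous and concave, and let $\varepsilon\in(0,1]$. For $d$ large enough, every network and every $n\ge1$ satisfy $\mathcal R^P_{\lfloor(1+\varepsilon)n\rfloor}(\chi)\le\mathcal R_n^Q(\chi)+\varepsilon$.*

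*Proof.* Let $\mathsf h$ be the binary entropy, and put $\chi_b(t):=\mathsf h(1/3+bt)$ for $b\in[0,1/3]$. The closed linear span of these functions in $C[0,1]$ contains their $b$-derivatives at zero, namely $\mathsf h^{(k)}(1/3)\,t^k$. None of these coefficients vanishes. Indeed $\mathsf h(1/3)>0$, $\mathsf h'(1/3)=\log2$, and for $k\ge2$,
$$\mathsf h^{(k)}(1/3)=(k-2)!\,\big[(-3)^{k-1}-(3/2)^{k-1}\big].$$
So $\chi$ is within $\varepsilon/4$ of a linear combination of some $\chi_{b_1},\dots,\chi_{b_l}$.

Fix $b$. Add to $\mathcal D_N$ a number $s\ge1$ of probes with success probability $1/3+b\,h(Y)$. Let $G_{N,s}$ be the entropy of these probes given their inputs and $\mathcal D_N$. Expand it by the chain rule. Forgetting the earlier probes increases each term, and replacing them by the underlying responses decreases it. Under either input law, we get
$$\mathcal R_{N+s-1}(\chi_b)\le G_{N,s}/s\le\mathcal R_N(\chi_b). \tag{13}$$
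Moreover, $G_{N,s}$ is a difference of two entropies covered by (7), so
$$|G^P_{N,s}-G^Q_{N,s}|\le(2N+s)\tau_d. \tag{14}$$

Take an integer $m$, and set $s:=\lfloor\varepsilon n/m\rfloor+1$ and $n_i:=n+i(s-1)$ for $0\le i\le m$. Then $n\le n_i\le(1+\varepsilon)n$. The $2l$ sequences $\mathcal R^P_{n_i}(\chi_{b_j})$ and $\mathcal R^Q_{n_i}(\chi_{b_j})$ are non-increasing in $i$ and lie in $[0,1]$. So for some $i<m$, each of them decreases by at most $2l/m$ between $n_i$ and $n_{i+1}$. For this $i$ and every $j$, (13) and (14) give
$$\big|\mathcal R^P_{n_i}(\chi_{b_j})-\mathcal R^Q_{n_i}(\chi_{b_j})\big|\le\frac{2l}m+\Big(\frac{4m}\varepsilon+1\Big)\tau_d .$$
Taking first $m$ and then $d$ large, we obtain $|\mathcal R^P_{n_i}(\chi)-\mathcal R^Q_{n_i}(\chi)|\le\varepsilon$. Monotonicity in the sample size completes the proof. ∎

For labels in $\{0,1\}$, take $h(y)=y$ on $[0,1]$ and $\chi(t)=\min\{t,1-t\}$. Then $\mathcal R_n(\chi)$ is the optimal misclassification probability.

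For the square loss, clip the test response to $[-B,B]$ with $B\ge1$. Its fourth moment is bounded, so this changes the optimal error by at most $C/B$. Write the clipped response as $2B\,h(Y_{\rm new})-B$, and take $\chi(t)=-t^2$. The clipped error equals
$$4B^2\big(\mathbb E\,h(Y_{\rm new})^2+\mathcal R_n(\chi)\big).$$
The first term is asymptotically the same under both laws, by Lemma 8 applied to $u\mapsto\mathbb E\,h(u+\sqrt\Delta Z)^2$ and a linear $\chi$. For the second, apply Lemma 12 with $\varepsilon/(16B^2)$ in place of $\varepsilon$, and use monotonicity in $n$. Choosing $B$ large gives the first inequality of the theorem. The other follows by symmetry.

Finally, the Bayes predictor does not depend on the law of the test input. The statement on testing follows from the same expressions for the errors, and from Lemma 8 with $\mathcal S=\mathcal D_n$ applied to $u\mapsto\mathbb E\,h(u+\sqrt\Delta Z)$. ∎

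## 6 Proof of Theorem 4

We first check that $\beta_k(Q_0)=O(1/d)$. Let $z$ be a standard Gaussian vector and $u$ a symmetric tensor. Projection on the chaos of top degree gives $\mathbb E(u\cdot z^{\otimes k})^2\ge k!|u|^2$. Since $|z|$ is independent of $\hat z$,
$$\rho_k^{Q_0}\succeq\frac{k!}{d(d+2)\cdots(d+2k-2)}\,\mathrm{Id}=\frac{1-O(1/d)}{D_k}\,\mathrm{Id}.$$
The claim follows because the trace is one.

*Part (i).* The balanced flattenings of $M_{2k}^P-M_{2k}^{Q_0}$ have trace norm at most $\beta_k(P)+\beta_k(Q_0)$. Now let $j<l$. By duality, there is a contraction $B$ from symmetric tensors of order $l$ to those of order $j$ such that
$$\big\|\mathbb E_P\,\hat x^{\otimes j}(\hat x^{\otimes l})^\intercal\big\|_{S_1}=\mathbb E_P\,\hat x^{\otimes j}\cdot B\hat x^{\otimes l}\le\big(\mathrm{Tr}\,B^\intercal B\rho_l^P\big)^{1/2}\le\Big(\frac{D_j}{D_l}+\beta_l(P)\Big)^{1/2}.$$
This is negligible, and the same holds for $Q_0$. Hence (3) holds.

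*Part (ii).* Work along a subsequence on which $\beta_k(P)\ge\beta>0$. Fix an integer $\Delta\ge64/\beta^2$ and let $n:=\Delta D_k$. Consider the network
$$U(x)=p^{-1/2}\sum_{i\le p}a_i\,\varphi(w_i\cdot x),\qquad\varphi=\mathrm{He}_k/\sqrt{k!},$$
with standard Gaussian $a_i$. It satisfies A1 uniformly in $p$.

Let $\psi(x)$ be the function $w\mapsto\varphi(w\cdot x)$. We view it in the finite-dimensional space of polynomials of degree at most $k$, with the Gaussian scalar product. Given the inputs, the vector $(U(x_\mu))_\mu$ has covariance $(\psi(x_\mu)\cdot\psi(x_\nu))_{\mu\nu}$ for every $p$. As $p\to\infty$ at fixed $n,d$, it converges in law to a Gaussian vector. Mutual information is lower semicontinuous, and in a Gaussian channel it is maximized by a Gaussian signal of the same covariance. Hence, under either input law,
$$\lim_{p\to\infty}2I(\theta^*;\mathcal D_n)=\mathbb E\log\det(\mathrm{Id}+\Gamma),\qquad\Gamma:=\frac1\Delta\sum_{\mu\le n}\psi(x_\mu)\psi(x_\mu)^\intercal .$$
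Choose $p=p_d$ so that both limits are attained to within $1$.

The function $\log\det(\mathrm{Id}+\cdot)$ is concave on positive semidefinite matrices. Its second derivative in a direction $H$ is at least $-|H|^2$. Therefore
$$0\le\log\det(\mathrm{Id}+\mathbb E\Gamma)-\mathbb E\log\det(\mathrm{Id}+\Gamma)\le\frac{n\,\mathbb E|\psi(x)|^4}{2\Delta^2}\le\frac{D_k}\Delta$$
for large $d$, since $\mathbb E|\psi(x)|^4\to1$ by A3.

We have $\psi(\hat x)\cdot\psi(\hat x')=(\hat x\cdot\hat x')^k$, and A3 gives $\mathbb E|\psi(x)-\psi(\hat x)|^2\to0$. So $\mathbb E\Gamma/D_k$ is within $o(1)$ in trace norm of an isometric copy of $\rho_k$. The log-determinant above is $1$-Lipschitz in trace norm. With $t_i:=D_k\lambda_{k,i}$, and using $\beta_k(Q_0)\to0$, we conclude that
$$\frac{2(I^{Q_0}-I^P)}{D_k}\ge\frac1{D_k}\sum_{i\le D_k}\Big[\log2+\frac{t_i-1}2-\log(1+t_i)\Big]-\frac1\Delta-o(1).$$
We could add the linear term because the $t_i$ have average one.

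Each bracket is at least $(1-t_i)_+^2/8$, and the average of $(1-t_i)_+$ is $\beta_k(P)/2$. The right-hand side is thus at least $\beta^2/32-1/\Delta-o(1)\ge\beta^2/64-o(1)$. Since $n=\Delta D_k$, this proves (ii). ∎

## Appendix A. Proof of Lemma 6

Given $a$, the function $z\mapsto\mathbb E_A\,h(F(z;a,A))$ takes values in $[0,1]$. Expand it in the standard Gaussian space of $\mathbb R^p$ as $\sum_k\sum_{\mathbf i}c^{(k)}_{\mathbf i}\,{:}z_{i_1}\cdots z_{i_k}{:}$. The coefficients are symmetric, depend only on $a$, and satisfy $\sum_kk!|c^{(k)}|^2\le1$.

For a unit vector $x$, the vector $z=Wx$ is standard Gaussian. Wick products are multilinear, so $g_\theta(x)=\sum_kT_k\cdot x^{\otimes k}$ in $L^2$, where $T_k$ is the chaos tensor with coefficients $c^{(k)}$.

Put $b_k:=k!\,\mathbb E|c^{(k)}|^2$. For unit vectors $x,x'$, orthogonality of the chaoses and A1 give
$$2\sum_kb_k\big(1-(x\cdot x')^k\big)=\mathbb E\big(g_\theta(x)-g_\theta(x')\big)^2\le\omega(|x-x'|).$$
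Take $x\cdot x'=1-1/N$. Then $|x-x'|=\sqrt{2/N}$, and $1-(x\cdot x')^k\ge1/2$ for $k>N$. Hence $\sum_{k>N}b_k\le\omega(\sqrt{2/N})$, which is the claim. ∎

## Appendix B. Proof of Lemma 11

We follow the iteration of [23] and check that the width $p$ does not enter. Two classical inequalities are needed, both for $r\ge2$.

The first is the Maurey–Pisier inequality [27, Theorem 2.2]. If $f$ is a centred polynomial of a standard Gaussian vector $W$ with values in a normed space, and $W'$ is an independent copy of $W$, then
$$\|f(W)\|_{L^r}\le\frac\pi2\|Df(W)[W']\|_{L^r}.$$

The second is the non-commutative Khintchine inequality [28, Section 9.8]. For matrices $B_\alpha$ and independent standard Gaussians $z_\alpha$,
$$\Big(\mathbb E\Big\|\sum_\alpha z_\alpha B_\alpha\Big\|_{S_r}^r\Big)^{1/r}\le C\sqrt r\,\big(\|B_{\rm row}\|_{S_r}+\|B_{\rm col}\|_{S_r}\big),$$
where $B_{\rm row}$ and $B_{\rm col}$ are the block row and the block column formed by the $B_\alpha$.

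Condition on $c$, and work with the $S_r$ norm, which dominates the operator norm. The derivative of a Wick polynomial of degree $k$ is a Wick polynomial of degree $k-1$, and it is centred if $k\ge2$. We can therefore apply the first inequality $k$ times. Up to a factor $(\pi/2)^kk!$, it remains to bound
$$\sum_{\mathbf i,\mathbf j}c_{\mathbf i}\,A_{\mathbf j}\,W^{(1)}_{i_1j_1}\cdots W^{(k)}_{i_kj_k},$$
with independent Gaussian matrices $W^{(1)},\dots,W^{(k)}$.

Apply the second inequality to each $W^{(l)}$ in turn, conditionally on those that remain. Each application moves the index pair $(i_l,j_l)$ to the rows or to the columns. The resulting bound is
$$(C\sqrt r)^k\sum_{J\subset[k]}\|c_{[J]}\otimes A_{[J]}\|_{S_r}=(C\sqrt r)^k\sum_{J\subset[k]}\|c_{[J]}\|_{S_r}\|A_{[J]}\|_{S_r}.$$
Now $\|c_{[J]}\|_{S_r}\le|c|\le1$. The matrix $A_{[J]}$ has at most $Nd^k$ columns, so $\|A_{[J]}\|_{S_r}\le(Nd^k)^{1/r}\nu(A)$. ∎

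## Appendix C. Proof of Corollary 3

Let $\kappa_r$ be the cumulant tensor of order $r$ of $P$. We first show that it suffices to have $\|\Sigma\|$ and all $\|\kappa_r\|_*$, $r\ge3$, negligible.

The moment $\mathbb E_Px^{\otimes K}$ is a sum, over partitions of $[K]$, of tensor products of cumulants. The partitions with blocks of size at most two give $\mathbb E_Qx^{\otimes K}$. Since $\|\kappa_1\|_*=|\bar x|\le1$ and $\|\kappa_2\|_*=\mathrm{Tr}\,\Sigma\le1$, (1) shows that $\|\mathbb E_Px^{\otimes K}-\mathbb E_Qx^{\otimes K}\|_*$ is negligible. It also shows that both moments are bounded in $\|\cdot\|_*$.

Next, $\mathbb E|x|^{2k}$ is the trace of a balanced flattening of $\mathbb Ex^{\otimes2k}$. So it is bounded, and its values under the two laws differ by a negligible amount. Moreover,
$$\mathbb E_Q(|x|^2-1)^2=2\,\mathrm{Tr}\,\Sigma^2+4\,\bar x\cdot\Sigma\bar x\le4\|\Sigma\|.$$
Thus $\mathbb E(|x|^2-1)^2$ is negligible under both laws. Together with the moment bounds, this gives A3 and shows that
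$$\|\mathbb Ex^{\otimes K}-\mathbb E\hat x^{\otimes K}\|_*\le\mathbb E\big||x|^K-1\big|$$
is negligible. This proves (3). All these estimates pass to mixtures by convexity.

*Case (a).* Let $\gamma:=d^{-2/3-c}$, so that $\|\Sigma\|\le\gamma$. The Poincaré inequality implies exponential tails. We may therefore define the Appell polynomials $\mathsf A_k$, with values in symmetric tensors, by
$$\frac{e^{\lambda\cdot x}}{\mathbb E_Pe^{\lambda\cdot x}}=\sum_{k\ge0}\frac1{k!}\,\lambda^{\otimes k}\cdot\mathsf A_k(x).$$
For $k\ge1$ and symmetric $u$, this generating function gives
$$\mathbb E_P\mathsf A_k=0,\qquad\partial_j(u\cdot\mathsf A_k)=k\,u_j\cdot\mathsf A_{k-1},\qquad\kappa_{k+1}=\mathbb E_P\,(x-\bar x)\otimes\mathsf A_k,$$
where $u_j$ is the slice of $u$ with first index $j$.

By the Poincaré inequality and induction, $\mathbb E_P(u\cdot\mathsf A_k)^2\le(k!)^2\gamma^k|u|^2$. Applying the Cauchy–Schwarz inequality to each slice of $\kappa_{k+1}$ then gives $|\kappa_{k+1}|^2\le(k!)^2\gamma^k\,\mathrm{Tr}\,\Sigma$. By (1),
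$$\|\kappa_r\|_*\le(r-1)!\,d^{\lfloor r/2\rfloor/2}\gamma^{(r-1)/2}\le(r-1)!\,d^{-c}\qquad(r\ge3),$$
because $\lfloor r/2\rfloor/2\le(r-1)/3$ for these $r$.

*Case (b).* Cumulants add over independent summands. The cumulant of order $r$ of $v_j$ is a fixed linear combination of tensor products of its moments. By (1) and Hölder's inequality, each product has $\|\cdot\|_*$ norm at most $\mathbb E|v_j|^r$. Hence $\|\kappa_r\|_*\le C(r)\sum_j\mathbb E|v_j|^r$, which is negligible. ∎
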